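\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\naw}[1]{\langle #1\rangle}
\newcommand{\HS}{\mathbb{HS}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\MSO}{\mathrm{MSO}[W]}
\newcommand{\g}{\mathrm{g}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\hK}{\hat K}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Model Checking Multi-Agent Epistemic Halpern-Shoham Logic Extended with Any Non-Regular Language Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lomuscio and Michaliszyn labelled the propositions of the Epistemic
Halpern-Shoham logic (EHS) by regular expressions, and asked how more
general labellings affect decidability. We answer this for every
language $W$. Model checking EHS without common knowledge, over
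systems whose labels are regular languages or letter-to-letter
preimages of $W$, is decidable if and only if $W$ is regular.
Otherwise, two agents and one non-regular proposition make it as hard
as first-order arithmetic with a predicate for $W$. We also determine
the fragments in which regularity is necessary: those that can shorten
an interval on the left, shorten it on the right, and reach
arbitrarily long intervals. This classification covers all $2^{14}$
sets of modalities under the state-based semantics, and all sets of
forward modalities under the original tree semantics. The proofs yield
a version of the Zetzsche--Kuske--Lohrey theorem on Boolean closed
full trios that uses concatenation and quotients in place of erasing
morphisms.
\end{abstract}

\section{Introduction}
Interval temporal logics evaluate formulas on stretches of a
computation. The logic HS~\cite{HS91} has a modality for each way in
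which two intervals can be placed relative to each other. Its
epistemic extension EHS~\cite{LM13} also describes what agents know
about an interval after watching it. A finite system usually has
infinitely many intervals. So, before either logic can be model
checked, one needs a finite description of the intervals on which each
proposition holds.

\textbf{Labelling intervals.} The first descriptions looked at the two
endpoints of an interval~\cite{LM13}, or required a proposition to
hold at each of its states~\cite{MMMPP16}. Lomuscio and
Michaliszyn~\cite{LM15} subsumed both by assigning a regular
expression to each proposition. They also raised the general question
of how the choice of labelling affects the decidability of model
checking.

Many natural properties of intervals are not regular: that as many
jobs were completed as were submitted, that calls match returns, or
that the duration is a power of two. For a particular property one can
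try to encode a counter machine. This leaves open whether some weaker
non-regular property is harmless, as happens in neighbouring logics.
The monadic theory of $(\N,<)$ stays decidable with a predicate for
the factorials~\cite{ER66}, and an extension of HS without knowledge
can speak about matching calls and returns~\cite{BMP19}.

\textbf{Contribution.} We fix an arbitrary language $W$ and allow
propositions to be labelled by $W$ as well as by regular languages.
For the logic with all fourteen interval modalities and the operators
$K_i$, we prove that model checking is decidable exactly when $W$ is
regular. If $W$ is not regular, the problem is equivalent to the
first-order theory of $(\N,+,\times,W)$. The lower bound uses two
agents and a single non-regular proposition. Undecidability is shown
by one reduction that works simultaneously for all non-regular
languages over a given alphabet.

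We then identify the modalities responsible. Call a fragment
\emph{wide} if it has one of $D,E,O$, one of $B,D,\bar O$, and a
modality other than $B,D,E$. Every non-regular language makes every
wide fragment undecidable. Conversely, there is a non-regular language
for which all the remaining fragments are decidable. We prove the
converse for all fragments under the state-based semantics
of~\cite{MMMPP16}, and for the fragments with only forward modalities
under the tree semantics of~\cite{LM15}.

\textbf{Related work.} Without knowledge, state-based model checking
of HS with regular labels is decidable~\cite{BMMP20}. With knowledge,
\cite{LM15} treats the fragments $BDE$ and $A\bar BLN$, and leaves $O$
and the backward modalities open.

The closest result is due to Zetzsche, Kuske and Lohrey~\cite{ZKL17}.
Boolean operations and rational transductions generate, from any
non-regular language, the arithmetical hierarchy relative to it. Their
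proof compares the Myhill--Nerode classes of distant parts of a word,
erasing what lies between them. They also show that the theorem fails
for synchronous transductions. The undecidability results of
B\`es~\cite{Bes13} for cardinality relations, and of Boja\'nczyk et
al.~\cite{BKSZ20} for $\omega$-languages with a neutral letter, also
concern predicates that can ignore positions.

In our setting a label reads every step of an interval and knowledge
preserves length, so nothing inside an interval can be skipped. Like
\cite{ZKL17}, we start from the Myhill--Nerode theorem, but we use
only the \emph{lengths} of shortest separating words. From them we
define a monotone function on positions. Functions of this kind make
the monadic theory of $(\N,<)$ undecidable by a theorem of
Thomas~\cite{Tho75}. We give a direct argument, as we need both finite
orders and the exact degree.

\section{Interpreted systems with arbitrary labelling}
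An interpreted system consists of finitely many agents. Each has a
finite set of local states, an initial state, a finite set of actions,
a protocol that enables actions, and a local transition relation
labelled by joint actions~\cite{LM15}. We only need the graph that the
system generates. We write $g_0$ for the tuple of initial states, $G$
for the set of \emph{configurations} (tuples of local states)
reachable from $g_0$, and $t^G\subseteq G^2$ for the transition
relation.

\begin{definition}
Let $\Sigma$ be a finite alphabet and $W\subseteq\Sigma^*$. A
\emph{$W$-system} is an interpreted system with finitely many
propositions, each of which has a label $\lambda(p)\subseteq G^*$ of
one of two kinds:
\begin{itemize}
\item a regular language, given by a regular expression;
\item a language $\pi^{-1}(W)=\{g_1\dots g_n\mid \pi(g_1)\dots\pi(g_n)\in W\}$,
given by a map $\pi:G\to\Sigma$. We then call $p$ a \emph{$W$-proposition}.
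\end{itemize}
\end{definition}

The map $\pi$ says which letter each configuration stands for. For
regular $W$ we recover the systems of~\cite{LM15}. We make no
assumption on $W$, not even computability.

\begin{example}\label{e:jobs}
Let $\pi$ map a configuration of a print server to $s$ if a job is
being submitted, to $c$ if one is being completed, and to $o$
otherwise. Let $W$ consist of the words with equally many letters $s$
and $c$. A proposition $\mathit{even}$ labelled by $\pi^{-1}(W)$ holds
on the intervals over which the queue ends as long as it began.
\end{example}

There are two standard ways to obtain intervals from a system. In the
\emph{tree semantics}~\cite{LM15}, an interval is a non-empty finite
path in the unravelling of $(G,t^G)$ from $g_0$, so it has a unique
history. In the \emph{state-based semantics}~\cite{MMMPP16}, it is a
non-empty finite path in $(G,t^G)$ itself. In both cases the
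\emph{trace} $\g(I)\in G^+$ is the sequence of configurations along
$I$, and the length of $I$ is the length of its trace.

\section{The logic and its fragments}
The basic relations between intervals are as follows, where
$I',I'',I'''$ range over intervals and are therefore non-empty.
\[
\begin{array}{ll}
I\,R_B\,J &\text{ iff } I=JI',\\
I\,R_E\,J &\text{ iff } I=I'J,\\
I\,R_D\,J &\text{ iff } I=I'JI'',\\
I\,R_O\,J &\text{ iff } I=I'I'' \text{ and } J=I''I''',\\
I\,R_A\,J &\text{ iff } J \text{ starts at the last state of } I,\\
I\,R_N\,J &\text{ iff } J \text{ starts one step after the last state of } I,\\
I\,R_L\,J &\text{ iff } J \text{ starts one or more steps after the last state of } I.
\end{array}
\]
The inverse of $R_X$ is $R_{\bar X}$, and $\HS$ is the set of these
fourteen modalities. We put $I\sim_i J$ if agent $i$ goes through the
same sequence of local states along $I$ and $J$. In particular, $I$
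and $J$ then have equal length.

\begin{definition}
For $F\subseteq\HS$, the formulas of the \emph{fragment $F$} are given by
\[\varphi::= pi\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid\naw X\varphi\qquad(X\in F).\]
\end{definition}

\begin{definition}[Satisfaction]
In a given $W$-system, the Boolean connectives have their usual meaning, and:
\begin{itemize}
\item $I\models pi$ iff $I$ has length one;
\item $I\models p$ iff $\g(I)\in\lambda(p)$;
\item $I\models K_i\varphi$ iff $J\models\varphi$ for every $J\sim_i I$;
\item $I\models\naw X\varphi$ iff $J\models\varphi$ for some $J$ with $I\,R_X\,J$.
\end{itemize}
\end{definition}

We abbreviate $\neg K_i\neg$ by $\hK_i$. The modalities
$A,B,\bar B,D,E,L,N,O$ are called \emph{forward}. For these, and for
$K_i$, the traces of the intervals related to $I$ depend only on
$\g(I)$ and are the same in both semantics. Hence the two semantics
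agree on fragments with only forward modalities.

We leave out the common knowledge operator of~\cite{LM15}. Our lower
bounds hold all the more when it is present, but we claim no
decidability result for it. It takes the transitive closure of a
length-preserving relation, which is known to cause undecidability
under synchronous perfect recall~\cite{MS99}. None of our proofs
relies on the results of~\cite{LM15}.

\begin{definition}
A fragment is \emph{wide} if it meets each of the three sets
\[\{D,E,O\},\qquad \{B,D,\bar O\},\qquad \HS\setminus\{B,D,E\}.\]
\end{definition}

A modality of the first set drops an initial part of the interval and
keeps a later part. One of the second set drops a final part and keeps
an earlier part. One of the third can reach intervals of unbounded
length. For instance, $AD$, $ABE$ and $BO$ are wide. Neither $BDE$ nor
$A\bar BLN$ is wide, but their union is.

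\section{Expressive power}
We measure the power of a label through an extension of monadic
second-order logic. Its formulas are interpreted in the finite orders
$[n]=\{0,\dots,n\}$ and in $\N$. Set variables always range over
finite sets.

A \emph{word variable} $U$ is a tuple $(U_a)_{a\in\Sigma}$ of set
variables. Fix an order on $\Sigma$. The letter $U(x)$ is the least
$a$ with $x\in U_a$, or a fixed default letter if there is none. We
write $U[x,y]$ for the word $U(x)\dots U(y)$.

\begin{definition}
The logic $\MSO$ extends the monadic second-order logic of order by
atoms $W(U,x,y)$, which hold iff $x<y$ and $U[x,y]\in W$.
\end{definition}

The first theorem says that any non-regular $W$ allows sets to encode
arbitrary finite relations.

\begin{theorem}\label{t:rel}
For each $\Sigma$ and $k\ge1$ one can compute a formula
$\Rel_k(m,\bar X,\bar z)$, with $k$-tuples $\bar X$ and $\bar z$, that
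implies $\bar z\in[m]^k$ and has the following property. Let
$W\subseteq\Sigma^*$ be non-regular, $m\in\N$ and $R\subseteq[m]^k$.
Then there are finite sets $\bar X$ such that $\Rel_k(m,\bar X,\cdot)$
defines $R$ in $\N$, and also in $[n]$ for all sufficiently large $n$.
\end{theorem}

The idea is that, for non-regular $W$, every number is the length of a
shortest suffix separating some pair of words. Words of bounded length
produce only finitely many of these numbers, and the least missing
number can be recognised with tests on a bounded stretch of positions.
This gives a definable set $S$ of distances whose gaps tend to
infinity. Translations by suitable elements of $S$ then provide any
number of disjoint copies of $[m]$, and each copy stores one tuple of
$R$. The proof is in Appendix~\ref{a:rel}.

The second theorem brings $\MSO$ into the interval logic.

\begin{theorem}\label{t:trans}
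Let $F$ meet both $\{D,E,O\}$ and $\{B,D,\bar O\}$. From a sentence
$\psi$ of $\MSO$ one can compute a $W$-system with two agents, one
$W$-proposition and $t^G=G^2$, together with the following formulas of
$F$. Both statements hold in both semantics.
\begin{enumerate}
\item A formula $\tau(\psi)$ that holds on an interval of length $n+3$
iff $[n]\models\psi$.
\item If $\bar B\in F$, a formula $\tau^\infty(\psi)$ that holds on an
interval of length at least three iff $\N\models\psi$.
\end{enumerate}
The construction depends on $W$ only through its alphabet.
\end{theorem}

Here the two agents simulate quantifiers, and the interval modalities
cut out the infix to be tested. The proof is in Appendix~\ref{a:trans}.

\section{The model checking problem}
\begin{definition}
The problem $\MC(F,W)$ is to decide, given a $W$-system, an interval
$I$ and a formula $\varphi$ of the fragment $F$, whether
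$I\models\varphi$.
\end{definition}

The regular case follows from the standard method for rational Kripke
models~\cite{BG09}. We include the short argument in
Appendix~\ref{a:reg}.

\begin{theorem}\label{t:reg}
If $W$ is regular, then $\MC(\HS,W)$ is decidable in both semantics.
\end{theorem}

Our main result is the converse. We regard $W$ as a set of numbers
through a computable bijection between $\Sigma^*$ and $\N$.

\begin{theorem}\label{t:main}
Let $F$ be wide and let $W$ be any non-regular language. In both
semantics:
\begin{enumerate}
\item $\MC(F,W)$ is $\Sigma^0_1$-hard, by a reduction that depends on
$W$ only through its alphabet;
\item if $\bar B\in F$, then $\MC(F,W)$ is many-one equivalent to the
first-order theory of $(\N,+,\times,W)$.
\end{enumerate}
The lower bounds hold for systems with two agents and one
$W$-proposition.
\end{theorem}

We derive this from Theorems~\ref{t:rel} and~\ref{t:trans} in
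Appendix~\ref{a:main}.

Next we show that none of the three conditions on $F$ can be dropped.
A sequence $\alpha=\alpha_1\alpha_2\dots\in\{0,1\}^\omega$ is
\emph{disjunctive} if every finite binary word occurs in it. A
computable example is obtained by writing the binary expansions of
$1,2,3,\dots$ one after another. Let
$W_\alpha=\{a^n\mid n\ge1,\ \alpha_n=1\}$, a constraint on the length
of an interval. A disjunctive sequence is not ultimately periodic, so
$W_\alpha$ is not regular.

\begin{theorem}\label{t:narrow}
Let $\alpha$ be computable and disjunctive, and let $F$ not be wide.
Then $\MC(F,W_\alpha)$ is decidable in the state-based semantics. If
$F$ has only forward modalities, it is also decidable in the tree
semantics.
\end{theorem}

When all lengths are measured from one fixed endpoint, $\alpha$
behaves as a unary predicate on $(\N,<)$, and such predicates are well
understood~\cite{ER66,Sem84}. The new case is a fragment such as
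$\bar BE$ or $O$, where both endpoints move. Extending an interval
then shifts $\alpha$ against the old trace by an unbounded amount. We
show that large shifts produce every possible pattern, so that their
combined effect is regular. The proof is in Appendix~\ref{a:narrow}.

Theorems~\ref{t:reg}, \ref{t:main} and~\ref{t:narrow} together give
the classification.

\begin{corollary}
Let $F$ be any fragment under the state-based semantics, or a fragment
with only forward modalities under the tree semantics. The following
are equivalent.
\begin{enumerate}
\item For every language $W$, $\MC(F,W)$ is decidable iff $W$ is regular.
\item $F$ is wide.
\end{enumerate}
\end{corollary}

In the state-based semantics there are thus exactly three maximal
fragments that admit a non-regular label: $BDE$,
$\HS\setminus\{D,E,O\}$ and $\HS\setminus\{B,D,\bar O\}$. Only the
first of them survives if a label may skip steps.

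\begin{corollary}\label{c:erase}
Suppose that the maps $\pi$ may also send configurations to the empty
word. Then $\MC(F,W)$ is undecidable in both semantics for every
non-regular $W$ and every $F\not\subseteq\{B,D,E\}$, in particular for
$A\bar BLN$.
\end{corollary}

Finally, the results can be stated without reference to logic.

\begin{corollary}\label{c:lang}
Let $W$ be non-regular. Consider the terms built from $W$ and regular
languages by Boolean operations, images and preimages under
letter-to-letter morphisms, and concatenation with a regular language
on either side.
\begin{enumerate}
\item It is undecidable whether a term denotes the empty language.
\item If left and right quotients by regular languages are also
allowed, the terms denote exactly the languages arithmetical in $W$.
\end{enumerate}
\end{corollary}

Every non-Boolean operation here is a rational transduction, so the
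second part implies the theorem of~\cite{ZKL17} quoted in the
introduction. None of these operations inserts or deletes a letter in
the interior of a word. Corollaries~\ref{c:erase} and~\ref{c:lang} are
proved in Appendix~\ref{a:cor}.

\section{Conclusions and Future Work}
For the logic with all interval modalities and individual knowledge,
regular labelling is decidable, and adding any other language to it
destroys decidability once there are two agents. A decidable extension
must therefore restrict the formulas, the systems, or the way in which
labels read configurations. Theorem~\ref{t:narrow} shows that
restricting the modalities can suffice, although it does not describe
all the labels that a given fragment admits.

Two cases remain open. Under the tree semantics, we have not
classified the fragments that use a backward modality and are not
wide. The history is fixed there, so a modality such as $\bar A$ can
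inspect its infixes, and the answer may differ from the state-based
one. We also do not know whether Theorem~\ref{t:main} holds when
formulas mention the knowledge of only one agent.

\begin{thebibliography}{18}
\bibitem{BG09} Bekker, W., Goranko, V.: Symbolic model checking of tense logics on rational Kripke models. In: Infinity in Logic and Computation. LNCS 5489 (2009)
\bibitem{Ber79} Berstel, J.: Transductions and Context-Free Languages. Teubner (1979)
\bibitem{Bes13} B\`es, A.: Expansions of MSO by cardinality relations. Logical Methods in Computer Science 9(4) (2013)
\bibitem{BKSZ20} Boja\'nczyk, M., Kelmendi, E., Stefa\'nski, R., Zetzsche, G.: Extensions of $\omega$-regular languages. In: LICS (2020). arXiv:2002.09393
\bibitem{BMMP20} Bozzelli, L., Molinari, A., Montanari, A., Peron, A.: Model checking interval temporal logics with regular expressions. Information and Computation 272 (2020)
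\bibitem{BMP19} Bozzelli, L., Montanari, A., Peron, A.: Interval temporal logic for visibly pushdown systems. In: FSTTCS (2019)
\bibitem{ER66} Elgot, C.C., Rabin, M.O.: Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. Journal of Symbolic Logic 31, 169--181 (1966)
\bibitem{HS91} Halpern, J.Y., Shoham, Y.: A propositional modal logic of time intervals. Journal of the ACM 38(4), 935--962 (1991)
\bibitem{LM13} Lomuscio, A., Michaliszyn, J.: An epistemic Halpern-Shoham logic. In: IJCAI, pp. 1010--1016 (2013)
\bibitem{LM15} Lomuscio, A., Michaliszyn, J.: Model checking epistemic Halpern-Shoham logic extended with regular expressions. arXiv:1509.00608 (2015)
\bibitem{McN66} McNaughton, R.: Testing and generating infinite sequences by a finite automaton. Information and Control 9, 521--530 (1966)
\bibitem{MS99} van der Meyden, R., Shilov, N.V.: Model checking knowledge and time in systems with perfect recall. In: FSTTCS (1999)
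\bibitem{MMMPP16} Molinari, A., Montanari, A., Murano, A., Perelli, G., Peron, A.: Checking interval properties of computations. Acta Informatica 53 (2016). arXiv:1601.03195
\bibitem{Moo56} Moore, E.F.: Gedanken-experiments on sequential machines. In: Automata Studies. Princeton University Press (1956)
\bibitem{Sem84} Semenov, A.L.: Decidability of monadic theories. In: MFCS, pp. 162--175 (1984)
\bibitem{Tho75} Thomas, W.: A note on undecidable extensions of monadic second order successor arithmetic. Archive for Mathematical Logic 17, 43--44 (1975)
\bibitem{Tra50} Trakhtenbrot, B.A.: The impossibility of an algorithm for the decision problem on finite classes. Doklady Akademii Nauk SSSR 70, 569--572 (1950)
\bibitem{ZKL17} Zetzsche, G., Kuske, D., Lohrey, M.: On Boolean closed full trios and rational Kripke frames. Theory of Computing Systems 60(3), 438--472 (2017)
\end{thebibliography}

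\appendix

\section{Proof of Theorem~\ref{t:rel}}\label{a:rel}
Let $W$ be non-regular. A word $z$ \emph{separates} $u$ and $u'$ if
exactly one of $uz$ and $u'z$ belongs to $W$. For words $u,u'$ of
length at least two, let $\sep(u,u')$ be the least length of a
separating word, or $\infty$ if there is none. Our first lemma is the
observation behind Moore's minimisation procedure~\cite{Moo56}.

\begin{lemma}\label{l:sep}
Every natural number is a value of $\sep$.
\end{lemma}
\begin{proof}
Suppose that all finite values are at most $q$. Then the
Myhill--Nerode class of a word $u$ of length at least two is
determined by the set $\{z\mid |z|\le q,\ uz\in W\}$. So there are
finitely many classes and $W$ is regular, a contradiction. The finite
values are therefore unbounded.

They are also closed downwards. If $az$, with $a\in\Sigma$, is a
shortest word separating $u$ and $u'$, then $z$ is a shortest word
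separating $ua$ and $u'a$.
\qed
\end{proof}

Let $h(\ell)$ be the least natural number that is not of the form
$\sep(u,u')$ with $2\le|u|,|u'|\le\ell+1$. It exists because there are
finitely many such pairs. The function $h$ is non-decreasing, and it
is unbounded by Lemma~\ref{l:sep}. Put
\[s_0=0,\qquad s_{j+1}=s_j+h(s_j)+1,\qquad S=\{s_j\mid j\in\N\}.\]
Then $s_{j+1}-s_j$ tends to infinity.

\begin{lemma}\label{l:delta}
There is a formula $\Delta(a,d)$, depending only on $\Sigma$, that
expresses $d-a\in S$ in $\N$ and in every $[n]$.
\end{lemma}
\begin{proof}
For positions $a\le c\le b$, let $\mathit{Occ}(a,c,b)$ state that there
are word variables $U,U'$ and positions $x,x'\in[a,c)$ for which $b$
is the least $e\ge c$ satisfying the following condition:
\begin{quote}
there are $V,V'$ such that $V$ agrees with $U$ on $[a,c]$, $V'$ agrees
with $U'$ on $[a,c]$, $V$ agrees with $V'$ on $(c,e]$, and exactly one
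of $W(V,x,e)$ and $W(V',x',e)$ holds.
\end{quote}
The condition says that some word of length $e-c$ separates $U[x,c]$
and $U'[x',c]$. These two words range independently over all words of
lengths from $2$ to $c-a+1$. So $\mathit{Occ}(a,c,b)$ holds iff $b-c$
is the value of $\sep$ on some such pair.

Let $\mathit{Next}(a,c,c')$ state that $c'-1$ is the least $b\ge c$ for
which $\mathit{Occ}(a,c,b)$ fails. This is equivalent to
$c'=c+h(c-a)+1$.

Finally, let $\Delta(a,d)$ state that there is a set with minimum $a$
and maximum $d$ in which all consecutive elements $c<c'$ satisfy
$\mathit{Next}(a,c,c')$. The sets with minimum $a$ and this property
are exactly the sets $\{a+s_0,\dots,a+s_j\}$. Only positions in
$[a,d]$ matter in this definition, so it has the same meaning in every
order that contains them.
\qed
\end{proof}

We now define $\Rel_k$. Call $t$ \emph{$m$-clear} if $t>m$, $t\in S$,
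and $S$ has no element in $[t-m,t-1]$. This is expressed by
\[t>m\wedge\Delta(0,t)\wedge\forall z\,(1\le z\le m\Rightarrow\neg\Delta(z,t)).\]
We use three properties of $m$-clear numbers.
\begin{enumerate}
\item There are infinitely many, since the gaps of $S$ tend to infinity.
\item The blocks $[t,t+m]$ of distinct $m$-clear numbers are disjoint.
Indeed, if $t<t'$ are $m$-clear, then $t\in S$ forces $t<t'-m$.
\item If $t$ is $m$-clear and $z\le m$, then $t+z$ is the least
$y\ge t$ with $y-z\in S$. Indeed, any $y$ with $t\le y<t+z$ has
$y-z\in[t-m,t-1]$.
\end{enumerate}
Let $\Rel_k(m,\bar X,\bar z)$ state that $z_1,\dots,z_k\le m$ and that
there is an $m$-clear $t$ such that, for each $i$, the least $y\ge t$
with $\Delta(z_i,y)$ exists and belongs to $X_i$. By property 3, the
last requirement means $t+z_i\in X_i$.

Given $R\subseteq[m]^k$, use property 1 to choose distinct $m$-clear
numbers $t_r$ for $r\in R$, and put $X_i=\{t_r+r_i\mid r\in R\}$.
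Consider $\N$, or any $[n]$ containing $m$ and all the blocks
$[t_r,t_r+m]$. Each $r\in R$ satisfies the formula, with $t=t_r$.
Conversely, let $\bar z$ satisfy it with witness $t$. By property 2,
$t+z_1\in X_1$ implies $t=t_r$ for some $r\in R$, and the only element
of $X_i$ in the block of $t$ is $t_r+r_i$. Hence $\bar z=r$.
\qed

\section{Proof of Theorem~\ref{t:trans}}\label{a:trans}
We allow $\psi$ to have free variables. Take fresh variables
$U_0,x_0,y_0$ and replace each atom $W(U,x,y)$ by
\[\exists U_0\,\exists x_0\,\exists y_0\,(U_0=U\wedge x_0=x\wedge y_0=y\wedge W(U_0,x_0,y_0)).\]
We may then assume that the only atoms are $x<y$, $x\in X$ and
$W(U_0,x_0,y_0)$. Let $\mathcal V$ consist of the first-order and set
variables of $\psi$ and two further first-order variables $x_1$ and $e$.

\medskip\noindent\textbf{The system.} There are two agents, $0$ and
$1$. The local states of each are the subsets of $\mathcal V$, and the
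initial one is $\emptyset$. In every step each agent freely chooses its
next local state as its action. Thus
$G=2^{\mathcal V}\times2^{\mathcal V}$ and $t^G=G^2$. Every word in
$G^+$ is the trace of an interval, and in the tree semantics that
interval can be chosen with an arbitrarily long history. A trace
consists of two \emph{rows}, and $I\sim_iJ$ holds iff $I$ and $J$ have
the same row $i$. Unless a row is named, occurrences of variables
refer to row $0$.

The only $W$-proposition is $p$. Its map $\pi$ returns the letter of
$U_0$ encoded by the local state of agent $0$. Every other condition
on traces used below is regular, and we introduce a proposition for
each of them.

Number the positions of an interval of length $n+3$ by
$-1,0,\dots,n+1$. A variable is \emph{placed} in a row if it occurs at
neither of the two outer positions and, when it is first-order, occurs
exactly once. A variable placed in row $0$ has an evident value in
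$[n]$.

\begin{lemma}\label{l:trans}
For each subformula $\chi$ of $\psi$ one can compute a formula
$\tau(\chi)$ of $F$ with the following property. If $I$ has length
$n+3$ and the free variables of $\chi$ are placed in its row $0$, then
$I\models\tau(\chi)$ iff their values satisfy $\chi$ in $[n]$. If
$\bar B\in F$, the same holds for a formula $\tau^\infty(\chi)$ with
$\N$ in place of $[n]$.
\end{lemma}
\begin{proof}
We define $\tau$ by induction. It commutes with the Boolean
connectives, and the atoms $x<y$ and $x\in X$ are regular conditions.

\medskip\noindent\textbf{Case 1.} $\chi=\exists v\,\chi'$. Let
$\mathit{var}_v$ say that $v$ is placed in row $1$ and that the rows
agree on all other variables. Let $\mathit{eq}$ say that the rows are
equal. Define
\[\Ex_v\,\varphi=\hK_0(\mathit{var}_v\wedge\hK_1(\mathit{eq}\wedge\varphi)).\]
The first step keeps row $0$ and writes into row $1$ a copy of it in
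which $v$ has an arbitrary new value. The second step keeps row $1$
and copies it to row $0$. So we can take $\tau(\chi)=\Ex_v\,\tau(\chi')$.

\medskip\noindent\textbf{Case 2.} $\chi=W(U_0,x_0,y_0)$, and $F$
contains $D$ or one of the pairs $\{B,E\}$, $\{O,B\}$, $\{\bar O,E\}$.
Let $\Diamond$ be, respectively,
\[\naw D,\qquad\naw B\naw E,\qquad\naw O\naw B,\qquad\hK_0\naw{\bar O}\naw E.\]
Let $\mathit{seg}$ say that $x_0$ occurs at the first position and
nowhere else, and $y_0$ at the last position and nowhere else. Put
\[\tau(\chi)=(x_0<y_0)\wedge\Diamond(\mathit{seg}\wedge p).\]
Assume $x_0<y_0$, and let $\rho$ be the part of row $0$ from $x_0$ to
$y_0$. This part avoids both outer positions, so $\Diamond$ reaches an
interval whose row $0$ is $\rho$. In the fourth variant, $\hK_0$ keeps
row $0$ and supplies the non-empty history that $\bar O$ needs in the
tree semantics.

Conversely, every interval that $\Diamond$ reaches and that satisfies
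$\mathit{seg}$ has row $0$ equal to $\rho$. In the first two variants
this holds because it is an infix of $I$. In the third, it starts
inside $I$, hence at $x_0$. It ends at the first occurrence of $y_0$
from there on, which is the one in $I$ because $x_0<y_0$. The fourth
variant is symmetric. Since $p$ depends only on row $0$, the formula
holds iff $U_0[x_0,y_0]\in W$.

\medskip\noindent\textbf{Case 3.} $\chi=W(U_0,x_0,y_0)$, and Case 2
does not apply. Then $O,\bar O\in F$. Let $\mathit{start}$ say that
$x_1$ occurs at the first position. For $a\in\Sigma$, let
$\mathit{seg}_a$ say that $\pi$ maps the first configuration to $a$,
that $x_1$ occurs at the second position and nowhere else, and that
$y_0$ occurs at the last position and nowhere else. Put
\begin{align*}
\xi_a&=\Ex_{x_1}\bigl((x_1=x_0+1)\wedge\naw O(\mathit{start}\wedge\naw{\bar O}(\mathit{seg}_a\wedge p))\bigr),\\
\tau(\chi)&=(x_0<y_0)\wedge\bigvee_{a\in\Sigma}\bigl((U_0(x_0)=a)\wedge\xi_a\bigr).
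\end{align*}
Assume $x_0<y_0$ and $U_0(x_0)=a$. The $O$-step reaches an interval
$J$ starting at $x_1$. The $\bar O$-step reaches an interval $J'J''$,
where $J'$ is non-empty and $J''$ is a non-empty prefix of $J$. As
$x_1$ occurs at the start of $J''$, the condition $\mathit{seg}_a$
forces $J'$ to have length one. It also forces $J''$ to end at the
first occurrence of $y_0$ in $J$, which is the original one because
$x_1\le y_0$. The image of this interval under $\pi$ is therefore
$a\,U_0[x_0+1,y_0]=U_0[x_0,y_0]$. Moreover, the infix from $x_0$ to
$y_0$ can itself be reached by these two steps, in both semantics, and
it satisfies $\mathit{seg}_a$. So $\tau(\chi)$ is correct.

\medskip\noindent\textbf{The translation $\tau^\infty$.} Atoms have
the same meaning in $[n]$ and in $\N$, so only Case 1 changes. For
$\chi=\exists v\,\chi'$, let $\mathit{end}$ say that $e$ occurs at the
last but one position. Let $\mathit{blank}_\chi$ say that no free
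variable of $\chi$ occurs after the first occurrence of $e$. Put
\[\tau^\infty(\chi)=\Ex_e\bigl(\mathit{end}\wedge\naw{\bar B}(\mathit{blank}_\chi\wedge\Ex_v\,\tau^\infty(\chi'))\bigr).\]
In an extension satisfying $\mathit{blank}_\chi$, the free variables
of $\chi$ are still placed and keep their values. Such extensions
exist for every greater length. Every number and every finite set fits
into one of them, so the induction hypothesis gives the claim.
\qed
\end{proof}

Theorem~\ref{t:trans} is the case of the lemma in which $\chi=\psi$ is
a sentence.

\section{Proof of Theorem~\ref{t:reg}}\label{a:reg}
If $W$ is regular, then all labels are effectively regular. In the
state-based semantics, encode an interval by its trace. In the tree
semantics, encode it by the sequence of configurations from the root
to its last state, with those of the interval marked. In both cases
the valid codes form a regular language, as do the codes of the
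intervals satisfying a given proposition or $pi$.

Each of the seven basic relations is computed on codes by a finite
nondeterministic transducer. For $B,D,E,O$, it deletes a final part,
deletes or unmarks an initial part, or appends a new part, as the
definition requires. For $A,L,N$, it remembers the last configuration,
deletes or unmarks the old interval, and produces a new one that
starts at an allowed place. For $\sim_i$, it replaces the history, if
there is one, by an arbitrary history, and replaces each configuration
of the interval by one with the same local state of agent $i$. In each
case we restrict inputs and outputs to valid codes.

Rational relations are effectively closed under inversion and under
restriction to regular languages. The preimage of a regular language
under a rational relation is effectively regular~\cite{Ber79}. By
induction on $\varphi$, we can therefore compute a finite automaton
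for the codes of the intervals satisfying $\varphi$. We run it on the
code of $I$.
\qed

\section{Proof of Theorem~\ref{t:main}}\label{a:main}
\noindent\textbf{Part 1.} By Trakhtenbrot's theorem~\cite{Tra50}, it
is $\Sigma^0_1$-complete to decide whether a relational first-order
sentence $\theta$ has a finite model. Given $\theta$, restrict its
quantifiers to $[m]$. Replace each $k$-ary relation symbol by
$\Rel_k(m,\bar X,\cdot)$, with a separate tuple $\bar X$ for each
symbol. Quantify $m$ and all these tuples existentially, and call the
result $\theta^\#$.

If $\theta^\#$ holds in some $[n]$, then its witnesses define a model
of $\theta$ on $[m]$. If $\theta$ has a finite model, then $\theta^\#$
holds in $[n]$ for all sufficiently large $n$, by Theorem~\ref{t:rel}.

Apply Theorem~\ref{t:trans} to $\theta^\#$, and add a regular
proposition $\mathit{long}$ for the intervals of length at least
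three. Choose $X\in F\setminus\{B,D,E\}$ and an interval $I$ of length
two. From $I$, the operator $\hK_0\naw X$ reaches arbitrarily long
intervals. This is because $t^G=G^2$ and, in the tree semantics,
$\hK_0$ can select an arbitrarily long history. Hence
\[I\models\hK_0\naw X(\mathit{long}\wedge\tau(\theta^\#))\quad\text{iff}\quad\theta\text{ has a finite model}.\]
No step of the construction depends on which non-regular
$W\subseteq\Sigma^*$ is used.

\medskip\noindent\textbf{Part 2.} Intervals are finite objects, and
the relations $R_X$ and $\sim_i$ are computable from the system.
Unfolding the definition of satisfaction therefore turns an instance
of $\MC(F,W)$, effectively, into a first-order sentence about
$(\N,+,\times,W)$.

For the converse, work in $\N$. By Theorem~\ref{t:rel}, quantifying
over the parameters of $\Rel_k$ amounts to quantifying over all finite
$k$-ary relations. Now $x+y=z$ holds iff $x\le z$ and there is a
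bijection from $[0,y)$ to $[x,z)$. Also, $x\cdot y=z$ holds iff there
is a bijection from $[0,x)\times[0,y)$ to $[0,z)$. The graphs of these
bijections are finite relations. So $\MSO$ defines $+$ and $\times$,
and hence every arithmetical relation.

A number $j$ encodes a word of $W$ of length at least two iff there
are $U$ and $y$ such that $U[0,y]$ is the word encoded by $j$ and
$W(U,0,y)$ holds. This is expressible, because the length and the
letters of the word encoded by $j$ are arithmetical in $j$. The
finitely many shorter words of $W$ can be listed. Thus every
first-order sentence about $(\N,+,\times,W)$ translates effectively
into an equivalent sentence $\psi$ of $\MSO$. It remains to evaluate
$\tau^\infty(\psi)$ on an interval of length three.
\qed

\section{Proof of Theorem~\ref{t:narrow}}\label{a:narrow}
We begin with a folklore property of disjunctive sequences. A
\emph{terminal component} of an automaton is a strongly connected
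component that no transition leaves.

\begin{lemma}\label{l:disj}
Run a complete deterministic finite automaton over $\{0,1\}$ on a
disjunctive sequence, starting from any state. The run enters a
terminal component $C$. For every $q\in C$ and every word $\beta$,
there are infinitely many moments at which the run is in $q$ and the
remaining input begins with $\beta$.
\end{lemma}
\begin{proof}
Every word occurs infinitely often in a disjunctive sequence, since
all its powers occur. In particular, every suffix of the sequence is
disjunctive.

List the states as $q_1,\dots,q_r$. Choose words $z_1,\dots,z_r$ in
turn so that $z_1\dots z_i$ leads from $q_i$ into a terminal
component. Then $z_1\dots z_r$ leads from every state into a terminal
component, and this word occurs in the input.

Now list only the states of $C$ as $q_1,\dots,q_r$. Choose new words
$z_i$ in turn so that $z_1\beta\dots z_{i-1}\beta z_i$ leads from
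$q_i$ to $q$. Whenever the run reads $z_1\beta\dots z_r\beta$ from a
state of $C$, it reads one of these copies of $\beta$ from $q$. This
happens infinitely often.
\qed
\end{proof}

It suffices to treat the state-based semantics, as the two semantics
agree on forward fragments. We identify intervals with their traces.
The argument will apply to any finite graph of configurations.

\medskip\noindent\textbf{Case 1.} $F\subseteq\{B,D,E\}$. Evaluating a
formula on $I$ involves only the finitely many intervals that are no
longer than $I$. Since $W_\alpha$ is computable, we can evaluate it
directly.

\medskip\noindent\textbf{Case 2.} $F\cap\{B,D,\bar O\}=\emptyset$. We
eliminate $O$ and $\bar D$ using $\naw O=\naw E\naw{\bar B}$ and
$\naw{\bar D}=\naw{\bar E}\naw{\bar B}$.

For $w\in G^+$, let $c(w)=w^R\square^\omega$, where $w^R$ is the
reversal of $w$ and $\square$ is a new letter. We write $\otimes$ for
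the letter-by-letter pairing of two words of equal length. By
induction on $\varphi$, we compute an $\omega$-regular language
$\mathcal R_\varphi$ such that, for all $w\in G^+$,
\[c(w)\otimes\alpha\in\mathcal R_\varphi\quad\text{iff}\quad w\text{ is an interval and }w\models\varphi.\]
We use the facts that $\omega$-regular languages are effectively
closed under Boolean operations and projection, and that they are
effectively recognised by deterministic Muller automata~\cite{McN66}.
Such an automaton accepts when the set of states visited infinitely
often belongs to a given family.

Being an interval, satisfying $pi$ and satisfying a regular label are
$\omega$-regular conditions on $c(w)$. A $W_\alpha$-proposition holds
iff the last letter of $c(w)$ other than $\square$ is paired with $1$.
The Boolean cases follow, with complements taken among intervals.

Let $R$ be $\sim_i$, or $R_X$ for $X$ among
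$E,\bar E,A,\bar A,L,\bar L,N,\bar N$. Then
$\{c(w)\otimes c(w')\mid w\,R\,w'\}$ is $\omega$-regular. Apart from
requiring $w$ and $w'$ to be intervals, it compares letters at equal
positions in the case of $\sim_i$, $E$ and $\bar E$, and it constrains
the first and last letters in the other cases. So these modalities are
handled by intersecting with $\mathcal R_\varphi$ on
$c(w')\otimes\alpha$ and projecting $c(w')$ away.

It remains to handle $\naw{\bar B}\varphi$. Let $\A$ be a complete
deterministic Muller automaton for $\mathcal R_\varphi$, with initial
state $q_0$ and transition function $\delta$. Restricting it to the
letters $(\square,0)$ and $(\square,1)$ gives an automaton over
$\{0,1\}$. Let $Z$ be the union of those terminal components of this
restriction that belong to the accepting family of $\A$. By
Lemma~\ref{l:disj}, a run on $\square^\omega\otimes\gamma$ with
$\gamma$ disjunctive enters a terminal component of the restriction,
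and visits exactly its states infinitely often. Consequently,
\begin{equation}\label{eq:z}
\text{such a run is accepting iff it reaches }Z.
\end{equation}

For $m\ge0$, put
$Q_m=\{\delta(q_0,x\otimes\alpha_1\dots\alpha_m)\mid x\in G^m\}$. Since
$c(wv)=v^Rc(w)$, the word $w$ is an interval satisfying
$\naw{\bar B}\varphi$ iff the following holds for some $m\ge1$:
\begin{equation}\label{eq:shift}
\A\text{ accepts }c(w)\otimes\alpha_{m+1}\alpha_{m+2}\dots\text{ from some }q\in Q_m.
\end{equation}
The sequence $Q_0,Q_1,\dots$ is the run on $\alpha$ of a deterministic
subset automaton over $\{0,1\}$. By Lemma~\ref{l:disj}, it enters a
terminal component $\mathcal C$. As $\alpha$ is computable, we can
simulate the run to find $\mathcal C$ and some $m_0\ge1$ with
$Q_{m_0}\in\mathcal C$.

For each of the finitely many $m<m_0$, statement~(\ref{eq:shift}) is
an effectively $\omega$-regular condition on $c(w)\otimes\alpha$,
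since an automaton can delay the first component by $m$ steps. We
claim that (\ref{eq:shift}) holds for some $m\ge m_0$ iff
\begin{equation}\label{eq:free}
\begin{gathered}
\text{there are }P\in\mathcal C,\ q\in P,\ j\ge0\text{ and }\beta\in\{0,1\}^{|w|+j}\\
\text{such that }\delta(q,\,w^R\square^j\otimes\beta)\in Z.
\end{gathered}
\end{equation}
Suppose that (\ref{eq:shift}) holds with $m\ge m_0$. Take $P=Q_m$.
By~(\ref{eq:z}), the accepting run is in $Z$ after reading $w^R$ and
some number $j$ of letters $\square$. The part of $\alpha$ read by
then is the required $\beta$.

Conversely, suppose that (\ref{eq:free}) holds. Applying
Lemma~\ref{l:disj} to the subset automaton gives $m\ge m_0$ such that
$Q_m=P$ and $\alpha_{m+1}\alpha_{m+2}\dots$ begins with $\beta$. For
this $m$, the run from $q$ is in $Z$ after reading
$w^R\square^j\otimes\beta$. It is accepting by~(\ref{eq:z}). This
proves the claim.

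Condition~(\ref{eq:free}) does not mention $\alpha$, and a
nondeterministic automaton can check it on $c(w)$ by guessing $\beta$.
We let $\mathcal R_{\naw{\bar B}\varphi}$ be the union of this
condition and the conditions~(\ref{eq:shift}) for $1\le m<m_0$. This
completes the induction.

To decide whether $w\models\varphi$, run a deterministic Muller
automaton for $\mathcal R_\varphi$ on $c(w)\otimes\alpha$. Stop when
it has read $w^R$ and entered a terminal component of its restriction
to $\square$. Then (\ref{eq:z}) gives the answer.

\medskip\noindent\textbf{Case 3.} $F\cap\{D,E,O\}=\emptyset$. Reverse
the edges of the graph, the regular labels and the given interval.
This preserves $W_\alpha$ and the relations $\sim_i$. It exchanges $B$
with $E$, $\bar B$ with $\bar E$, and each of $A,L,N,O$ with its
inverse, and it fixes $D$ and $\bar D$. We obtain an equivalent
instance of Case 2.
\qed

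\section{Proofs of Corollaries~\ref{c:erase} and~\ref{c:lang}}\label{a:cor}
\noindent\textbf{Corollary~\ref{c:erase}.} In Appendix~\ref{a:trans},
add a set variable $Y$ to $\mathcal V$. Let $\pi$ erase every
configuration in which the local state of agent $0$ does not contain
$Y$. Translate the atom $W(U_0,x_0,y_0)$ as
\[(x_0<y_0)\wedge\Ex_Y\bigl((Y=[x_0,y_0])\wedge p\bigr).\]
The translation $\tau$ now uses no interval modality. So Part 1 of
Appendix~\ref{a:main} needs only one modality outside $\{B,D,E\}$.
\qed

\medskip\noindent\textbf{Corollary~\ref{c:lang}.} Take the system of
Appendix~\ref{a:trans} under the state-based semantics. Its intervals
are all the words in $G^+$, and the label of $p$ is a letter-to-letter
preimage of $W$. As an operation on languages, $\hK_i$ is the image
followed by the preimage under the projection to row $i$. The
modalities $\naw B$ and $\naw E$ send $P$ to $PG^+$ and $G^+P$. Hence
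every formula of the fragment $BE$ translates effectively into a term.
The term for $\mathit{long}\wedge\tau(\theta^\#)$ denotes a non-empty
language iff $\theta$ has a finite model. This proves the first part.

On non-empty words, $\naw{\bar B}$ is the right quotient by $G^+$. Let
$M\subseteq\Gamma^*$ be arithmetical in $W$. By Part 2 of
Appendix~\ref{a:main}, there is a formula $\chi(V,y)$, with a word
variable $V$ over $\Gamma$, that holds in $\N$ iff $V[0,y]\in M$. Take
the term for $\tau^\infty(\chi)$. Intersect it with the regular set of
traces in which $V$ and $y$ are placed and $y$ is at the last but one
position. Map each configuration to its letter of $V$, and remove the
two outer letters by quotients. By Lemma~\ref{l:trans}, the result is
$M\setminus\{\epsilon\}$, and we add $\epsilon$ if necessary.
Conversely, each of the allowed operations preserves being
arithmetical in $W$.
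\qed

\end{document}
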